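# Worst case of column generation for ordered weighted portfolio selection

Claude

*Autonomous unpublished manuscript*

The ordered weighted model of portfolio selection with $m$ equally likely scenarios is a linear program whose dual has $m!$ columns. Ogryczak proposed to generate these columns by sorting. We study the worst case of this technique when new columns are generated only at feasible portfolios. If only the active columns are stored, then for any strictly decreasing positive weights, any fixed $c$ and large $m$, a problem of polynomial size can take more than $(m!)^c$ iterations. If all generated columns are stored, no problem takes more than $44^m$ iterations, and some take at least $2^{\lfloor m/6\rfloor}$. The upper bound depends on the scenarios being equally likely. Suppose their probabilities are only required to be at least $1/(\Lambda m)$, where $4\le\Lambda\le m/\log_2 m$. With all columns stored, the worst case over data and weights then lies between $(\Lambda/6)^m$ and $(185\Lambda)^m$. All the examples use linear side constraints and a prescribed starting column.

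**Keywords:** portfolio selection, ordered weighted averaging, linear programming, column generation, worst case analysis

## 1. Introduction

Consider an investor who divides a unit of capital among $n$ securities. Their rates of return under equally likely scenarios $i\in I=\{1,\dots,m\}$ form an $m\times n$ matrix $\mathbf R$. A portfolio is a point of a nonempty set $Q=\{\mathbf x:\ \mathbf{Ax}=\mathbf b,\ \mathbf x\ge\mathbf 0\}$, where the equations include $\sum_j x_j=1$. It yields the achievement vector $\mathbf y=\mathbf{Rx}$, with ordered coefficients $\theta_1(\mathbf y)\le\dots\le\theta_m(\mathbf y)$.

Ogryczak [10] showed that the portfolios efficient under the axioms of risk averse choice are exactly the optimal solutions of the ordered weighted averaging (OWA) problems

$$\max\{f(\mathbf{Rx}):\ \mathbf x\in Q\},\qquad f(\mathbf y)=\sum_{i=1}^m w_i\theta_i(\mathbf y),\tag{1}$$

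with

$$w_1>w_2>\dots>w_m>0.\tag{2}$$

The value $f(\mathbf y)$ is the minimum of $\mathbf{uy}$ over the $m!$ permutations $\mathbf u$ of $\mathbf w$. Each of them gives a column of the dual linear program, and we call $\mathbf u$ itself a *column*. In [10] the dual is solved by the simplex method, with the entering column obtained by sorting $\mathbf y$. At most 500 steps were observed for 21 securities and $m\le20$. The behavior on larger problems was left open.

Problem (1) has since been given formulations of polynomial size (Ogryczak and Śliwiński [11], Goemans [5]), so our question concerns the technique rather than the complexity of (1). The technique is a form of the methods of Dantzig and Wolfe [2] and Kelley [6]. Its relatives are used for conditional value-at-risk (Künzi-Bay and Mayer [8]), stochastic dominance (Fábián et al. [4]) and submodular optimization (Bach [1]). Their finite termination is usually justified by counting all possible columns (see Seshadri et al. [15] for a recent case), which here gives $m!$. Zhou et al. [18] proved linear convergence, with or without storing the inactive columns, when the objective has an additional smooth strongly convex term. There is no such term in (1).

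Exponential examples are known for Kelley's method on a general convex function (Nesterov [9, section 3.3.2]), for Wolfe's nearest point algorithm (De Loera et al. [3]) and for the double oracle algorithm in games (Zhang and Sandholm [17]). We show that for (1) the worst case is exponential or superexponential according to two features of the setting, namely the storage of columns and the probabilities of the scenarios. We know of no earlier bound $2^{O(m)}$ for this technique, and of no earlier superexponential example.

Section 2 defines the two storage schemes and prepares the examples. In section 3 we show that the scheme which discards inactive columns can perform more iterations than there are columns. Section 4 gives upper bounds for the scheme which retains them. In section 5 these bounds are shown to be sharp up to the constant in the base.

## 2. Solution schemes and test problems

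For a nonempty set $V$ of columns, the *restricted problem* is

$$z(V)=\max_{\mathbf x\in Q}\ \min_{\mathbf u\in V}\ \mathbf{uRx}.\tag{3}$$

At iteration $t$ we have a set $V_t$, an optimal solution $\mathbf x^t$ of (3), and $\mathbf y^t=\mathbf{Rx}^t$. If $f(\mathbf y^t)=z(V_t)$, the iteration is *final*. Otherwise a column $\mathbf u^t$ is generated by sorting $\mathbf y^t$. In the case of ties we allow, as in [10], any convex combination of the columns so obtained. We distinguish two schemes.

* In the *retaining scheme*, $V_{t+1}=V_t\cup\{\mathbf u^t\}$.
* In the *discarding scheme*, $V_{t+1}\subseteq V_t\cup\{\mathbf u^t\}$ and $z(V_{t+1})\le z(V_t)$. Moreover, only active columns are stored, i.e., $\mathbf{uy}^t=z(V_t)$ for all $t$ and all $\mathbf u\in V_t$.

Our results hold for every way of making the choices which these definitions leave open.

In the simplex method of [10], with the free dual variables kept basic, the multipliers $(\mathbf x,\mathbf y,z)$ satisfy $\mathbf{Ax}=\mathbf b$ and $\mathbf y=\mathbf{Rx}$. The reduced costs are $x_j$ for the surplus variables and $\mathbf{uy}-z$ for the columns $\mathbf u$. Whenever $\mathbf x\ge\mathbf 0$, complementary slackness shows that $\mathbf x$ solves (3) for the set of basic columns. Hence, if a column $\mathbf u$ enters only when $\mathbf x\ge\mathbf0$, the method is a discarding scheme, with at least one pivot in each nonfinal iteration.

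The rule of the most negative reduced cost has this property once $\mathbf R$ is multiplied by a sufficiently small positive number. Indeed, for each of the finitely many bases this scales $\mathbf{uy}-z$ and leaves $\mathbf x$ unchanged. Such scaling does not affect our examples, and no ties occur in the iterations counted in section 3.

The examples will be described by linear functions $g$ and $h_e$ $(e\in E)$ on $Q$. For $C\subseteq E$ we write $h_C=\sum_{e\in C}h_e$. The following proposition turns such a description into a portfolio selection problem.

**Proposition 1.** Let the weights satisfy (2) and let $m\ge2|E|$. There exist a matrix $\mathbf R$, a constant $z_0$ and columns $\mathbf u^C$ $(C\subseteq E)$, with $\mathbf u^\emptyset=\mathbf w$, such that

$$\mathbf u^C\mathbf{Rx}=z_0-g(\mathbf x)-h_C(\mathbf x)\quad\text{for }\mathbf x\in Q.\tag{4}$$

If no $h_e(\mathbf x)$ is zero, sorting $\mathbf{Rx}$ generates $\mathbf u^C$ with $C=\{e:\ h_e(\mathbf x)>0\}$.

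*Proof.* Let $E=\{1,\dots,|E|\}$ and $\delta_e=w_{2e-1}-w_{2e}$. Choose $N>2\max_{e,\mathbf x}|h_e(\mathbf x)|/\delta_e$ and put

$$y_{2e-1}=eN+h_e/\delta_e-\varphi,\qquad y_{2e}=eN-\varphi,\qquad y_i=iN-\varphi\quad(i>2|E|),$$

where $\varphi=(g+\sum_e w_{2e-1}h_e/\delta_e)/\sum_i w_i$. Since $\sum_jx_j=1$, these formulas define a matrix $\mathbf R$, and $\mathbf{wy}=z_0-g$ for a constant $z_0$.

Let $\mathbf u^C$ arise from $\mathbf w$ by exchanging $w_{2e-1}$ and $w_{2e}$ for each $e\in C$. Each exchange subtracts $h_e$, which gives (4). By the choice of $N$, only the pairs $y_{2e-1},y_{2e}$ can be out of order, and this happens exactly when $h_e>0$. $\square$

We identify $\mathbf u^C$ with $C$. For a nonempty family $W$ of subsets of $E$, the restricted problem becomes

$$\min\{\zeta+g(\mathbf x):\ \mathbf x\in Q,\ \ \zeta\ge h_C(\mathbf x)\text{ for }C\in W\}.\tag{5}$$

An iteration with $\zeta=0$ and some $h_e(\mathbf x)>0$ is not final.

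We shall take $g=\varepsilon g_1+\varepsilon^2g_2+\cdots$ for a finite list of linear functions. For small $\varepsilon>0$, the objective orders all vertices of all problems (5) as the lexicographic order of $(\zeta,g_1,g_2,\dots)$ does. Thus (5) may be treated as a lexicographic minimization, also when optimal values for different $W$ are compared.

The binary length of a vertex is polynomial in the dimension and in the largest length of a single constraint (Schrijver [14, theorem 10.2]). Hence $\varepsilon$, and likewise the scaling factor above, can be chosen of polynomial length. For rational weights, the size of each of our examples is therefore polynomial in $m$, $n$ and the length of the weights.

Like the cube of Klee and Minty [7], the examples force the method to run through a counter. Fix integers $d\ge1$ and $r\ge2$, and let $K=2r-1$. A *state* is a vector $s=(s_1,\dots,s_d)\in\{0,\dots,K\}^d$ such that $s_i=0$ whenever some $s_{i'}$ with $i'>i$ is odd. We call $s_i$ the digit at level $i$. A state has at most one odd digit. Let $o(s)$ be its level, with $o(s)=1$ if all digits are even.

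The states are ordered lexicographically, with $s_d$ most significant. The last state is $(0,\dots,0,K)$, and all others are called *open*. There are at least $r^d$ open states. The successor $s^+$ of an open state $s$ is obtained by adding one at level

$$j(s)=\begin{cases}o(s)&\text{if }s_{o(s)}<K,\\ o(s)+1&\text{if }s_{o(s)}=K,\end{cases}$$

and setting the lower digits to zero. The digits above $j(s)$ are even.

Conversely, prescribe a digit smaller than $K$ at level $j$ and even digits above it. Exactly one state with these digits has $j(s)=j$, namely the largest one. Its lower digits are zero, except that $s_{j-1}=K$ if $j>1$ and $s_j$ is even.

## 3. Discarding the columns

In the first example each nonzero digit is held in place by one stored column. A digit can take many values, while only logarithmically many scenarios, shared by all levels, are used to encode them.

**Proposition 2.** Let the weights satisfy (2). Let $d\ge1$ and $\ell\ge2$ be integers, let $r=2^{\ell-1}$, and suppose that

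$$m\ge6d+2+4\ell\lceil\log_2 3d\rceil .$$

There is a problem (1) with side constraints and $n\le2d^2r^2$ on which every discarding scheme started from $V_1=\{\mathbf w\}$ performs at least $r^d$ iterations.

*Proof.* We define the columns, the values of the functions $h_e$ at each state, and the feasible set. Then we follow the iterations.

*Columns.* Assign to a pair $(i,k)$, where $1\le i\le d$ and $1\le k\le K=2^\ell-1$, the *class* $c(i,k)=(i,\ k\bmod3)$. Let $a=\lceil\log_2 3d\rceil$. Since $\binom{2a}{a}\ge3d$, we may give the $3d$ classes distinct $a$-element subsets $A_c$ of $\{1,\dots,2a\}$.

Let $E$ consist of an element $*$, the classes, and the elements of $B=\{1,\dots,2a\}\times\{0,\dots,\ell-1\}$, all regarded as distinct. Then $2|E|\le m$. Let $Z(k)\subseteq\{0,\dots,\ell-1\}$ be the set of positions of the zeros in the binary expansion of $k$, and put

$$C_{ik}=\{*,\,c(i,k)\}\cup\big(A_{c(i,k)}\times Z(k)\big).$$

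For an open state $s$ with $j=j(s)$, define

$$W_s=\{C_{i,s_i}:\ s_i>0\},\qquad P_s=C_{j,s_j+1}.$$

Note that $W_{s^+}$ consists of $P_s$ and the members of $W_s$ at levels above $j$.

*Values at the states.* Let $G=4a$ and $H=G^{\ell+1}$. Fix an open state $s$, and let $c^*$ be the class contained in $P_s$. For $(u,b)\in B$ put $h^s_{(u,b)}=1$ if $(u,b)\in P_s$, and $h^s_{(u,b)}=-G^{b+1}$ otherwise. For every class $c$ and $0\le k\le K$ let

$$\psi_c(k)=\sum_{b\in Z(k)}\ \sum_{u\in A_c}h^s_{(u,b)}.$$

The inner sum is at least $-aG^{b+1}$. Hence the positions below $b$ contribute at least $-2aG^b=-G^{b+1}/2$ in total, and $\psi_c\ge-H/2$. If $c\ne c^*$, then $A_c\not\subseteq A_{c^*}$, so the inner sum is at most $a-G^{b+1}\le-3G^{b+1}/4$. By considering the highest position at which two numbers differ, we see that $\psi_c$ is strictly increasing for $c\ne c^*$. It is also nonpositive.

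Put $h^s_*=H$ and $h^s_{c^*}=1$. For any other class $c$, of level $i$, put

$$h^s_c=\begin{cases}-H-\psi_c(s_i)&\text{if }i\ge o(s),\\ -H-1&\text{if }i<o(s).\end{cases}$$

These numbers have the following properties:

(a) $h^s_e>0$ for $e\in P_s$, and $h^s_e<0$ for all other $e$;

(b) if $i\ge o(s)$ and $k\ge s_i-1$, then $h^s_{C_{ik}}$ has the sign of $k-s_i$;

(c) if $i<o(s)$, then $h^s_{C_{ik}}<0$ for all $k$.

Property (a) is immediate. In (b), let $c=c(i,k)$. If $c\ne c^*$, the sum equals $\psi_c(k)-\psi_c(s_i)$. If $c=c^*$, then $k\equiv s_i+1\pmod 3$, so $k>s_i$, and the sum is at least $H+1-H/2$. In (c) we have $c\neq c^*$, and the sum equals $\psi_c(k)-1$.

For the last state put $h^s_e=-1$ for all $e$.

*Feasible set.* Divide the open states into $dK$ groups according to the pair $(j(s),s_{j(s)})$, and let the last state form one more group. Each group $\Gamma$ is a Cartesian product of sets $X^\Gamma_1,\dots,X^\Gamma_d$ of at most $r$ digits each. Introduce a security with weight $x_{\Gamma ik}\ge0$ for each $\Gamma$, each $i$ and each $k\in X_i^\Gamma$. This gives $n\le(dK+1)dr\le2d^2r^2$.

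Besides the budget equation, require that within each group the total $\sum_kx_{\Gamma ik}$ be the same for all $i$. A state $s\in\Gamma$ corresponds to the portfolio $\mathbf x^s$ with $x_{\Gamma is_i}=1/d$ for all $i$. The set $Q$ is the convex hull of these portfolios, as one sees by choosing the digits independently within each group.

Within a group, each $h^s_e$ depends on at most one digit of $s$. Therefore there are linear functions $h_e$ with $h_e(\mathbf x^s)=h^s_e$ for all states. Likewise there are linear functions $\mu_{ik}$ such that $\mu_{ik}(\mathbf x^s)$ is $1$ if $s_i=k$ and $0$ otherwise. Choose $g$ so that (5) lexicographically minimizes

$$(\zeta,\ \mu_{dK},\dots,\mu_{d1},\ \dots,\ \mu_{1K},\dots,\mu_{11}),$$

and apply proposition 1. Earlier states have smaller values of $g$.

*Restricted problems.* We claim that if $s$ is open, $W\supseteq\{\emptyset\}\cup W_s$, and $h^s_C\le0$ for all $C\in W$, then $\mathbf x^s$ is the only optimal portfolio in (5).

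An optimal solution has $\zeta=0$. Write its portfolio as a convex combination of portfolios $\mathbf x^\sigma$ with positive coefficients. We proceed from $i=d$ downwards, assuming that all these $\sigma$ agree with $s$ above level $i$. Comparison with $\mathbf x^s$ gives $\mu_{ik}=0$ for $k>s_i$. Hence $\sigma_i\le s_i$, and all the states $\sigma$ are open. If $s_i=0$, they agree with $s$ at level $i$. If $s_i>0$, the digits above $i$ are even, so $i\ge o(\sigma)$. By (b), $h^\sigma_{C_{i,s_i}}\ge0$, with equality only for $\sigma_i=s_i$. The constraint $h_{C_{i,s_i}}\le0$ therefore forces $\sigma_i=s_i$. This proves the claim.

*Iterations.* By the claim, the scheme starts at the zero state. Suppose it is at $\mathbf x^s$ with the stored family $\{\emptyset\}\cup W_s$, where $s$ and $s^+$ are open. By (a) it generates $P_s$. The next family $W$ is contained in $\{\emptyset,P_s\}\cup W_s$, and its optimal value in (5) must be at least $g(\mathbf x^s)$. We have $\emptyset\in W$, since otherwise the last state permits $\zeta<0$. Three cases remain.

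1. Let $W\supseteq W_{s^+}$, and write $j=j(s)$. The only possible members of $W_s\setminus W_{s^+}$ are $C_{j,s_j}$ and, for even $s_j$, the set $C_{j-1,K}$. Their sums are negative at $s^+$, by (b) and (c). The sums for $W_{s^+}$ are zero there. Thus the next portfolio is $\mathbf x^{s^+}$. As only active columns are stored, $W=\{\emptyset\}\cup W_{s^+}$.

2. Let $W$ contain $W_s$ but not $W_{s^+}$. Then $P_s\notin W$, and the family and the portfolio are unchanged.

3. Let $W$ contain neither family. Let $i$ be the highest level at which a member of $W_s$ is missing. Either $P_s\notin W$ or $i>j(s)$. Obtain $\sigma$ from $s$ by subtracting one at level $i$ and setting the lower digits to zero. The members of $W$ above level $i$ have sum zero at $\sigma$, and there is no member at level $i$. Members below level $i$ can exist only if $s_i$ is even, and then (c) applies to them. Thus $\mathbf x^\sigma$ is feasible with $\zeta=0$. Since $g(\mathbf x^\sigma)<g(\mathbf x^s)$, this case is impossible.

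Hence the scheme can neither skip an open state nor, by (a), stop at one. $\square$

**Corollary 1.** Fix an integer $c\ge1$. For all sufficiently large $m$ and any weights (2), there is a problem (1) with side constraints and $n=O(m^{16c+2})$ on which every discarding scheme started from $\{\mathbf w\}$ performs more than $(m!)^c$ iterations.

*Proof.* Take $d=\lfloor m/7\rfloor$ and $\ell=\lceil8c\log_2m\rceil+1$. Then $m^{8c}\le r<2m^{8c}$. For large $m$, proposition 2 applies and $r^d\ge m^{cm}$. $\square$

## 4. Retaining the columns

The retaining scheme never generates a column twice. We shall see that it also avoids all columns sufficiently close to an earlier one, where closeness is measured by means of an optimal dual solution.

To expose the role of equally likely scenarios, we admit probabilities $p_i>0$ and write $p(S)=\sum_{i\in S}p_i$. An ordering of the scenarios assigns to them consecutive subintervals $J_i$ of $[0,1]$ with lengths $p_i$. Given finitely many tail levels $\alpha_l\in(0,1]$ and coefficients $c_l>0$, the column of this ordering is

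$$u_i=\sum_l c_l\,\big|J_i\cap[0,\alpha_l]\big|,\qquad i\in I,\tag{6}$$

where $|\cdot|$ denotes length. As before, $f(\mathbf y)$ is the minimum of $\mathbf{uy}$, attained by sorting $\mathbf y$ increasingly. This is the weighted OWA aggregation (Torra [16], Ogryczak and Śliwiński [12]). Problem (1) corresponds to $p_i=1/m$, $\alpha_l=l/m$ and $c_l=m(w_l-w_{l+1})$, with $w_{m+1}=0$.

A convex combination $\mathbf v$ of columns is the mean column of a random ordering. Draw this ordering and, independently, a uniform point $\rho\in[0,1]$. Let $i$ be the scenario with $\rho\in J_i$. We write $D(S,J)$ for the probability that $i\in S$ and $\rho\in J$. The marginals of $D$ are $p$ and the uniform distribution, so

$$\Delta_D(S,\alpha)=\min\{p(S),\alpha\}-D(S,[0,\alpha])\ge0.$$

The *level sets* of $\mathbf y$ are the sets $\{i:\ y_i\le\eta\}$. For a level set $S\ne\emptyset,I$, let $\gamma_S=\min_{i\notin S}y_i-\max_{i\in S}y_i>0$. Then $y_i=\max_k y_k-\sum_{S\ni i}\gamma_S$, and (6) gives

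$$\mathbf{vy}-f(\mathbf y)=\sum_S\sum_l\gamma_S\,c_l\,\Delta_D(S,\alpha_l).\tag{7}$$

Let $z^*$ be the optimal value of the problem. By linear programming duality, there is a convex combination $\mathbf v$ of columns with $\mathbf{vRx}\le z^*$ on $Q$. We fix this $\mathbf v$ and its distribution $D$, and put

$$e(S)=D\big(S,(p(S),1]\big)=D\big(I\setminus S,[0,p(S)]\big).$$

A chain $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_q=I$ *fits* $\mathbf y$ if it consists of level sets of $\mathbf y$ and, for each $k$, either $\mathbf y$ is constant on $S_k\setminus S_{k-1}$ or

$$p(S_k)-p(S_{k-1})<e(S_{k-1}).\tag{8}$$

**Proposition 3.** In the retaining scheme, no chain fits the achievement vectors of two different nonfinal iterations.

*Proof.* Suppose a chain fits $\mathbf y^{t'}$ and $\mathbf y^t$, where $t'<t$. Let $\mathbf u=\mathbf u^{t'}$, and let $D'$ be its distribution, formed from orderings which sort $\mathbf y^{t'}$. Each of these orderings assigns the interval $[0,p(S_k)]$ to $S_k$.

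Let $S$ be a level set of $\mathbf y^t$ with $\Delta_{D'}(S,\alpha)>0$. Then $S$ is not in the chain, so $S_{k-1}\subsetneq S\subsetneq S_k$ for some $k$, and (8) holds for this $k$. Moreover, $\alpha$ lies between $a=p(S_{k-1})$ and $b=p(S_k)$. Under $D'$, the events $i\in S$ and $\rho\le\alpha$ both lie within the event $\rho\le b$. Therefore

$$D'(S,[0,\alpha])\ge p(S)+\alpha-b.$$

On the other hand, $D(S_{k-1},[0,a])=a-e(S_{k-1})$, and by (8),

$$D(S,[0,\alpha])\le a-e(S_{k-1})+(p(S)-a)+(\alpha-a)<p(S)+\alpha-b.$$

Thus $\Delta_{D'}(S,\alpha)<\Delta_D(S,\alpha)$ whenever the left side is positive.

Since $\mathbf u\in V_t$ and iteration $t$ is not final, $\mathbf{uy}^t\ge z(V_t)>f(\mathbf y^t)$. Hence the expansion (7) for $\mathbf u$ has a positive term. Comparing it term by term with the expansion for $\mathbf v$, we get

$$z(V_t)\le\mathbf{uy}^t<\mathbf{vy}^t\le z^*.$$

This is impossible, because the restricted problem is a relaxation. $\square$

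It remains to find a small family of chains which contains a fitting chain for every vector.

**Proposition 4.** For any returns, side constraints, weights and starting columns, the retaining scheme performs

(1) at most $44^m$ iterations if the scenarios are equally likely;

(2) at most $(185\Lambda)^m$ iterations if $p_i\ge1/(\Lambda m)$ for all $i$, where $\Lambda\ge1$.

*Proof.* Given $\mathbf y$, build a chain as follows. If some level set larger than $S_{k-1}$ satisfies (8), let $S_k$ be the largest one. Otherwise let $S_k$ be the next level set. This chain fits $\mathbf y$.

Write $a_k=p(S_k)$. In the second case $e(S_{k-1})\le a_k-a_{k-1}$. In the first case $S_k\ne I$, because $e(S_{k-1})\le1-a_{k-1}$, and maximality gives $e(S_{k-1})\le a_{k+1}-a_{k-1}$. Hence $\sum_ke(S_k)\le2$.

Put $\beta(i)=k$ for $i\in S_k\setminus S_{k-1}$, and $\kappa(\rho)=k$ for $\rho\in(a_{k-1},a_k]$. The number $|\beta(i)-\kappa(\rho)|$ counts the indices $k$ for which exactly one of the events $i\in S_k$ and $\rho\le a_k$ occurs. Taking expectations under $D$, we get

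$$\mathbb E\,|\beta(i)-\kappa(\rho)|=2\sum_ke(S_k)\le4.\tag{9}$$

The vector $\beta$ determines the chain. By proposition 3, the number of nonfinal iterations is at most the number of vectors $\beta$ which arise in this way.

For $0<\lambda<1$ and real $b$ we have $\sum_{k\in\mathbb Z}\lambda^{|k-b|}\le(1+\lambda)/(1-\lambda)$. Consequently, for given $b_1,\dots,b_m$, the number of integer vectors with $\sum_i|\beta(i)-b_i|\le T$ is at most

$$\lambda^{-T}\left(\frac{1+\lambda}{1-\lambda}\right)^m.\tag{10}$$

For equally likely scenarios, the numbers $a_k$ are multiples of $1/m$, so there are at most $2^{m-1}$ functions $\kappa$. Fix one, and let $b_i$ be the conditional mean of $\kappa(\rho)$ given $i$. By (9) we may take $T=4m$. With $\lambda=4/5$, the bound (10) is $(9\cdot(5/4)^4)^m<22^m$. This gives fewer than $44^m/2$ chains.

In general, let $\rho_i$ be a conditional median of $\rho$ given $i$, and put $b_i=\kappa(\rho_i)$. The medians depend only on $D$, and $\kappa$ is nondecreasing with values in $\{1,\dots,m\}$. So there are at most $\binom{2m-1}{m}\le4^m/2$ vectors $(b_i)$.

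Given $i$, the inequality $|\beta(i)-\kappa(\rho)|\ge|\beta(i)-b_i|$ holds with probability at least $1/2$. Hence (9) yields $\sum_ip_i|\beta(i)-b_i|\le8$, and we may take $T=8\Lambda m$. With $\lambda=8\Lambda/(8\Lambda+1)$, the bound (10) is at most $(17\mathrm e\Lambda)^m$. Since $68\mathrm e<185$, there are fewer than $(185\Lambda)^m/2$ chains.

In both cases the stated bound also covers the final iteration. $\square$

## 5. Sharpness of the bounds

An example for the retaining scheme must make the old columns harmless without removing them. We let each column record the digits at the higher levels, so that it becomes inactive when one of them has advanced by two. A single digit advances by steps of the discrete Newton method (cf. Radzik [13]).

Let $M=dK$ and $L=2M$. The securities form $d$ sectors, each of which must receive the share $1/d$ of the capital. Each sector has $2K+2$ securities, labeled by the *positions*

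$$0<L<ML<L^2<ML^2<\dots<L^K<ML^K<L^{K+1}.$$

Positions $L^k$ and $ML^k$ with odd $k\le K$ are called *marked*. Let $\xi_{j\pi}$ be the fraction of the capital of sector $j$ placed at position $\pi$. For $(j,k)\in E=\{1,\dots,d\}\times\{1,\dots,K\}$, put

$$h_{jk}=1-Y_j/L^k,\qquad Y_j=\sum_\pi\pi\xi_{j\pi}+L^{K+1}\sum_{i>j}\ \sum_{\pi\text{ marked}}\xi_{i\pi}.$$

The *cost* of sector $j$ is $\sum_\pi\pi^2\xi_{j\pi}$. Choose $g$ so that (5) minimizes first $\zeta$ and then the costs of sectors $d,d-1,\dots,1$. For an open state $s$, let

$$C_s=\{(i,k):\ i\ge o(s),\ k>s_i\}.$$

The lowest level occurring in $C_s$ is $j(s)$.

**Proposition 5.** Let $s$ be open and $W=\{\emptyset\}\cup\{C_\sigma:\ \sigma<s\}$. At every optimal solution of (5) we have $\zeta=0$, and $h_{ik}$ is positive for $(i,k)\in C_s$ and negative otherwise.

*Proof.* All $h_{ik}$ are at most $1$. Hence a sum $h_C$ is negative as soon as one of its terms is at most $-M$. If sector $i$ is placed entirely at $L^{K+1}$, then $h_{ik}\le1-L\le-M$ for all $k$. This satisfies all constraints $h_{C_\sigma}\le0$ with $j(\sigma)=i$, whatever is done in the higher sectors.

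It follows that $\zeta=0$. It also follows that, once the sectors above $j$ are fixed, sector $j$ minimizes its cost subject only to the constraints with $j(\sigma)=j$.

We show for $j=d,d-1,\dots,o(s)$ that sector $j$ uses only position $0$ if $s_j=0$, and otherwise uses only positions $L^{s_j}$ and $ML^{s_j}$, with

$$L^{s_j}<Y_j\le ML^{s_j}.\tag{11}$$

Assume this above level $j$. The digits there are even, so no marked position is used, and $Y_j$ is the mean position of sector $j$. For $i>j$ we have $h_{ik}>0$ if $k>s_i$, and $h_{ik}\le-M$ if $k<s_i$.

Consider $\sigma<s$ with $j(\sigma)=j$. Suppose it differs from $s$ above $j$. At the highest such level $i$ both digits are even, so $\sigma_i\le s_i-2$. Then $C_\sigma$ contains $(i,s_i-1)$, and its constraint holds automatically. The remaining states $\sigma$ agree with $s$ above $j$, and there is exactly one for each digit $\sigma_j<s_j$. If $s_j=0$ there are none, and the sector is placed at $0$.

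Let $s_j>0$, and let $T$ be the sum of the positive $h_{ik}$ with $i>j$. The constraint with $\sigma_j=s_j-1$ reads

$$Y_j\ge Y^*=\frac{K-s_j+1+T}{\sum_{k=s_j}^KL^{-k}}.$$

The numerator is at most $M$, so $Y^*\le ML^{s_j}$. If $s_j<K$, the numerator is at least $2$ and the denominator is less than $2L^{-s_j}$. If $s_j=K$, then $j<d$ because $s$ is open, and so $T>0$. In both cases $Y^*>L^{s_j}$.

The constraints with smaller $\sigma_j$ contain $(j,s_j-1)$, so they hold whenever $Y_j\ge Y^*$. The function $\pi^2$ is increasing and strictly convex for $\pi\ge0$. Hence the cheapest solution has $Y_j=Y^*$ and uses only the adjacent positions $L^{s_j}$ and $ML^{s_j}$. This completes the induction.

The asserted signs at levels $i\ge o(s)$ now follow from (11), or from $Y_i=0$. If $o(s)>1$, sector $o(s)$ uses only marked positions. Then $Y_i\ge L^{K+1}$ for $i<o(s)$, and all $h_{ik}$ at those levels are negative. $\square$

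Thus the retaining scheme started from $\{\emptyset\}$ generates the sets $C_s$ for all open states in turn. Taking $r=2$ and $d=\lfloor m/6\rfloor$, and applying proposition 1, we obtain the following statement.

**Corollary 2.** For $m\ge6$ and any weights (2), there is a problem (1) with side constraints and $n\le4m/3$ on which the retaining scheme started from $\{\mathbf w\}$ performs at least $2^{\lfloor m/6\rfloor}$ iterations. Hence its worst case is $2^{\Theta(m)}$, uniformly over the weights (2).

Proposition 1 spends two scenarios on each of the $dK$ functions $h_{jk}$. With unequal probabilities, $d+K$ scenarios suffice for all of them.

**Corollary 3.** Let $4\le\Lambda\le m/\log_2m$. There are probabilities $p_i\ge1/(\Lambda m)$, an aggregation (6), and a problem with side constraints and $n\le2\Lambda m$, on which the retaining scheme started from the identity ordering performs at least $(\Lambda/6)^m$ iterations. For $\Lambda=m/\log_2m$ this number is $(m!)^{1-o(1)}$.

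*Proof.* Use the above construction with $r=\lfloor\Lambda/2\rfloor$ and $d=m-K$. Give the last $d$ scenarios probability $q=1/(2rm)$ each, and the first $K$ probability $P=(1-dq)/K$ each. Since $dq<1/(K+1)$, we have $P>dq$. For $k\le K$ and $j\le d$, put

$$\alpha_k=kP,\qquad c_k=\frac1{qL^k},\qquad y_k=L^k-\varphi,\qquad y_{K+j}=Y_j-\varphi,$$

where $\varphi=g/\sum_kc_k\alpha_k$.

Consider any ordering which keeps the first $K$ scenarios in their natural order. Since $P>dq$, the interval $J_k$ contains $\alpha_k$. Its column therefore satisfies

$$\mathbf{uy}=\sum_{k=1}^Kc_k\Big(\alpha_ky_k-\sum_{i\text{ before }k}p_i(y_k-y_i)\Big)=z_0-g-h_C,$$

where $C=\{(j,k):\ K+j\text{ precedes }k\}$ and the constant $z_0$ does not depend on the ordering.

The identity ordering gives $C=\emptyset$. When no $h_{jk}$ vanishes, every ordering which sorts $\mathbf y$ gives $C=\{(j,k):\ h_{jk}>0\}$. By proposition 5, the scheme performs at least $r^{m-K}$ iterations. Finally, $r\ge\Lambda/3$ and $r^K\le m^{m/\log_2m}=2^m$. $\square$

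## 6. Conclusions and further research

For equally likely scenarios, storing the generated columns changes the order of the worst case. When they are discarded, a problem of polynomial size can take more iterations than any fixed power of $m!$. When they are retained, the worst case is $2^{\Theta(m)}$ for every choice of weights (2), however many securities and side constraints there are. For arbitrary probabilities, the trivial bound $m!$ on the number of distinct columns has the right exponent.

The upper bounds count restricted problems, not the pivots needed to solve them. The examples contain numbers of very different magnitudes, so they do not conflict with the small step counts observed on market data in [10].

Three questions remain open. The base of the exponential for equally likely scenarios is known only to lie between $2^{1/6}$ and $44$. We do not know whether corollary 1 holds when the budget equation is the only equation defining $Q$. Finally, the analysis does not cover simplex rules which admit a new column while some security weights are negative.
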